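# Self-Referential Bias Over All of Training: Gradient Descent Cannot Rewrite Chaotic Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The global empirical NTK (GeNTK) describes one step of gradient descent (GD). In a chaotic recurrent network it is dominated by exponentially large modes, and it has not been known what these steps add up to. We address this for long trials with noisy targets. For any smooth, observable recurrent model, we prove that the entire training path visits only $e^{o(T)}$ distinguishable hidden trajectories of length $T$, although a chaotic model can produce exponentially many. The bound assumes no hyperbolicity and holds for all training time. It covers small-step GD as well as clipped, sign and spectral descent flows. We draw two consequences. First, a randomly driven tanh RNN with a positive Lyapunov exponent, trained on a large enough batch, stays within $e^{-cT}$ of its initialization forever. Second, for uniformly hyperbolic dynamics we identify the long-horizon limit of gradient flow. It is a smooth flow on a submanifold determined by the initial activity, with the causal propagator replaced by a bounded, non-causal one. This flow conserves the entropy of the training trajectories and cannot bring the sum of their positive Lyapunov exponents below its initial value. It can also move uphill on the test loss.

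## 1 Introduction

**Background and Motivation.** Hazelden et al. (2026) factor the GeNTK as $\mathcal P\mathcal K\mathcal P^*$, where $\mathcal P$ propagates perturbations of the state and $\mathcal K$ records how the parameters act on it. They use *self-referential bias* for the way current activity restricts the next update. Their theory concerns a single iteration, and they ask how such restrictions accumulate and which solutions GD can reach.

The question is sharpest in their high-gain regime, where $\mathcal P$ concentrates on a few expanding directions. One might expect learning to proceed along those directions. One might instead expect a rough landscape to stop learning altogether. The spectrum at one iteration cannot decide between these outcomes, because it may change completely after an exponentially small move.

**Theoretical Findings.** We study the whole path instead. A descending path has only a bounded amount of loss to spend. We show that with noisy targets, this budget pays for only subexponentially many changes of hidden trajectory. In a chaotic network, rewriting a fixed fraction of a trajectory takes exponentially many such changes. The initial activity therefore constrains the network throughout training.

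- Theorem 1 shows that training paths have zero entropy in the space of trajectories.
- Theorem 2 deduces that a chaotic tanh RNN is frozen when the batch is large.
- Proposition 1 shows that, under hyperbolicity, sensitivity along the training path is bounded.
- Theorem 3 identifies the reachable set and the limiting learning dynamics.
- Corollary 1 gives the conservation of entropy and the bound on Lyapunov exponents.

All results take $T\to\infty$ with the width and batch size fixed.

## 2 Related Work

**Learning Dynamics in Recurrent Models.** Hazelden and Shea-Brown (2026) analyze the GeNTK locally near bifurcations. Bordelon et al. (2025) derive training dynamics for linear networks. Schuessler et al. (2024) observe a lazy regime in which wide chaotic networks stay near their initial trajectories. Our results involve no linearization in the weights and no limit of large width.

**Exploding Gradients and Chaos.** Mikhaeil et al. (2022) prove that gradients diverge along chaotic trajectories, and Ribeiro et al. (2020) relate the smoothness constants of the loss to the dynamics. Clipping is the usual remedy (Pascanu et al., 2013). Narrow valleys and secondary minima are familiar in data assimilation (Pires et al., 1996). These works describe gradients and landscapes. We know of no earlier theorem that locates the training path of a chaotic model.

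**Shadowing.** The splitting of $\mathcal P$ in Section 5 is classical (Palmer, 2000). Shadowing algorithms use its bounded part as a substitute for the true derivative (Wang et al., 2014), including for training (Pehle and Slotine, 2026). Chandramoorthy and Wang (2021) show that shadowing trajectories can have nonphysical statistics. What is new here is that gradient flow with *exact* gradients converges to a constrained shadowing method, and so inherits this bias.

**Smooth Entropy Theory.** Our covering tools are Yomdin's (1983, 1987), in the forms developed by Gromov (1987) and Buzzi (1997). We also use the chain-shortening idea of Frink (1937), which Fathi (1989) applied to expansive maps, and negative moments of two-point motions (Baxendale and Stroock, 1988). The argument that combines these covering tools with target noise to bound a descent path is, to our knowledge, new.

## 3 Training Paths Have Zero Entropy

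### 3.1 Model and Assumptions

Stack a fixed batch of $n_x$ trials into one state $h_t\in\mathbb R^n$. For parameters $\theta$ in a compact set $\Theta\subset\mathbb R^p$, let

$$h_0=h_0(\theta),\qquad h_t=f(h_{t-1},x_t,\theta),\qquad o_t=o(h_t,\theta),$$

$$L_T(\theta)=\frac1{2T}\sum_{t=1}^T|o_t(\theta)-y_t|^2+\mathrm{reg}(\theta),\qquad \mathrm{reg}\ge0 .$$

The inputs and targets are infinite sequences. Write $O(\theta)=(o_1,\dots,o_T)$ and

$$d_m(\theta,\theta')=\sup_{0\le t\le m}|h_t(\theta)-h_t(\theta')|.$$

We make three assumptions.

**(A1) Smoothness.** The maps $f,o,h_0,\mathrm{reg}$ are $C^\infty$ in $(h,\theta)$. They and each of their derivatives are bounded, uniformly in the inputs. By a cutoff, this is needed only near $\Theta$ and the visited states. It holds for tanh RNNs and GRUs with bounded inputs.

**(A2) Noisy targets.** Given the inputs, all entries of all the $y_t$ are independent, with uniformly bounded densities and fourth moments. An example is a bounded teacher plus Gaussian noise of any fixed positive variance.

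**(A3) Observability.** For every $\eta>0$ there is $\gamma>0$ such that, for all large $T$ and all $\theta,\theta'\in\Theta$,

$$|\theta-\theta'|\le\gamma\ \text{ and }\ \|O(\theta)-O(\theta')\|_\infty\le\gamma\quad\Longrightarrow\quad \frac1T\sum_{t=1}^T|h_t(\theta)-h_t(\theta')|\le\eta .$$

This is automatic when the loss sees the global state. Lemma 3 proves it for a driven tanh RNN with as little as one output.

### 3.2 Descent Has a Bounded Budget

Define the *action* of a rectifiable path $\Gamma$ in $\Theta$ by

$$\mathcal A(\Gamma)=\int_\Gamma|\nabla L_T|\,|d\theta| .$$

Suppose the velocity always has cosine at least $\kappa>0$ with $-\nabla L_T$. Then $\mathcal A\le L_T(\theta_0)/\kappa$, however long training lasts. Gradient flow and its clipped or normalized versions have $\kappa=1$. Sign and spectral descent flows have $\kappa\ge p^{-1/2}$.

Discrete GD is included by joining its iterates with segments. Suppose each step size $\epsilon$ is at most the inverse Lipschitz constant of $\nabla L_T$ on that segment. A step with gradient $g$ then has action at most $\frac32\epsilon|g|^2$ and lowers the loss by at least $\frac12\epsilon|g|^2$. Hence $\mathcal A\le3L_T(\theta_0)$.

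Call a sequence of paths from $\theta_0$, one for each $T$, *admissible* if $1+\mathcal A=e^{o(T)}$. The average $T^{-1}\sum_{t\le T}|y_t|^2$ is almost surely bounded, so all the methods above are admissible.

> **Theorem 1 (Zero entropy of training).** Assume (A1)–(A3) and let $\varepsilon,\eta>0$. Almost surely, for all large $T$, every path $\Gamma$ in $\Theta$ can be covered by at most
> $$(1+\mathcal A(\Gamma))\,e^{\varepsilon T}$$
> sets of $d_T$-diameter at most $\eta$. In particular, admissible paths are covered by $e^{o(T)}$ such sets.

*Proof.* The argument has three steps, carried out in Appendix A.2.

**(1) Cut the path.** We divide it into pieces of exponentially small action.

**(2) Extract a coincidence.** A piece that visits too many trajectories must contain $N+1$ nearly critical points with nearly equal losses and affinely independent outputs. Here $N$ is a large constant.

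**(3) Rule it out.** Such points impose $N$ conditions on the noise, each exponentially unlikely by a quantitative Sard theorem. Yomdin's reparametrizations limit the number of places where they could occur. ∎

**Interpretation.** The bound holds for all paths at once, including those chosen with knowledge of the targets. It makes no reference to the size of $\mathcal P$, and it is informative precisely when the model has exponentially many trajectories. Section 5.4 shows that it can fail without noise.

## 4 A Positive Lyapunov Exponent Freezes the tanh RNN

Let each trial follow

$$h_t=\tanh(Wh_{t-1}+W_{in}x_t),\qquad h_0=0,\qquad o_t=W_{out}h_t,$$

with $n_h$ neurons and independent standard Gaussian inputs. Only $W$ is trained. We call $W_0$ *chaotic* if, for some $\lambda>0$, a single trial satisfies $\liminf_t t^{-1}\log\|D_{h_0}h_t\|\ge\lambda$ almost surely.

> **Theorem 2 (Permanent freezing).** Let $W_0$ be chaotic and invertible, with no zero entry. Let $W_{in}$ have rank $n_h$, let $W_{out}$ have no zero column, and assume (A2). There are $r,c,n_*>0$, depending only on $W_0$ and $W_{in}$, such that the following holds when $n_x\ge n_*$. Almost surely, for all large $T$, every path $\Gamma$ in the ball $\Theta=\{|W-W_0|\le r\}$ satisfies
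> $$\operatorname{diam}\Gamma\le(1+\mathcal A(\Gamma))\,e^{-cT}.$$
> In particular, for large $T$, each method in Section 3.2 stays within $e^{-cT/2}$ of $W_0$ for all training time.

*Proof.* With enough trials, weights that give nearby trajectories must be exponentially close. The sets in Theorem 1 therefore have exponentially small Euclidean diameter. Appendix A.3 gives the details. ∎

**Remarks.** This is the recurrent-weight student–teacher task of Hazelden et al. (2026), with full-rank inputs and noisy labels. The algebraic conditions hold almost surely for Gaussian weights with at least $n_h$ input channels. Chaos is the only dynamical hypothesis, and any number of exponents may be positive. The required batch size does not grow with $T$. The teacher is arbitrary, so even one at distance $1/T$ from the student is never reached.

## 5 Under Hyperbolicity, Learning Avoids the Exploding Modes

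With fewer trials, some parameter directions may remain free. We now identify them, and the motion along them, for uniformly hyperbolic dynamics.

### 5.1 P Splits into a Bounded Part and an Exploding Part

Write $A_t=D_hf(h_{t-1},x_t,\theta)$ and $\Phi(t,s)=A_t\cdots A_{s+1}$.

**(A4) Hyperbolicity.** For each $\theta\in\Theta$ there are projections $\Pi_t$ of rank $q$ such that $A_t\Pi_{t-1}=\Pi_tA_t$ and $A_t$ is invertible between their ranges. The kernel

$$\mathcal G(t,s)=\begin{cases}\Phi(t,s)(I-\Pi_s),&t\ge s,\\-\Phi(t,s)\Pi_s,&t<s,\end{cases}$$

satisfies $\|\mathcal G(t,s)\|\le Ce^{-\lambda|t-s|}$, with $q$, $C$ and $\lambda>0$ independent of $\theta$.

For $t<s$, $\Phi(t,s)$ denotes the inverse on the range of $\Pi_s$. The integer $q$ counts unstable directions over all trials. Assumption (A4) holds near a uniformly hyperbolic attractor (Palmer, 2000).

Define $(Bv)_0=D_\theta h_0\,v$ and $(Bv)_t=D_\theta f(h_{t-1},x_t,\theta)\,v$, so that $\mathcal K=BB^*$. The causal propagator is $(\mathcal Pe)_t=\sum_{s\le t}\Phi(t,s)e_s$. Set $\mathcal Ue=\sum_{s\ge0}\Phi(0,s)\Pi_se_s$ and $J=\mathcal UB$. Comparing terms gives

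$$\mathcal P=\mathcal G+\Phi(\cdot,0)\,\mathcal U,\qquad D_\theta h=\mathcal GB+\Phi(\cdot,0)\,J. \tag{1}$$

Thus $D_\theta h\,v$ is bounded in time exactly when $Jv=0$, and the bound is then $C|v|$. Every other direction explodes.

> **Proposition 1 (Bounded sensitivity along training).** Assume (A1)–(A4). There are constants $r_0,C>0$ such that, almost surely, every admissible sequence has times $T'=T-o(T)$ with
> $$|h_t(\theta)-h_t(\theta')|\le C\big(|\theta-\theta'|+e^{-\lambda(T'-t)/2}\big),\qquad t\le T',$$
> whenever $\theta,\theta'$ lie on a subpath of diameter at most $r_0$.

*Proof.* Theorem 1 joins $\theta$ to $\theta'$ by a chain of $e^{o(T)}$ short links. Shortening the horizon by a constant halves the number of links required. See Appendix A.4. ∎

### 5.2 The Reachable Set and the Limiting Flow

Define the *leaf* $\mathcal M$ as the set of parameters joined to $\theta_0$ by a path in $\Theta$ that is continuous for the distance $|\theta-\theta'|+d_\infty(\theta,\theta')$. Along such a path the trajectories deform uniformly over all time. The leaf depends on the model, the inputs and $\theta_0$, but not on the targets.

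> **Theorem 3 (Long-horizon limit of training).** Assume (A1)–(A4). Almost surely, the following hold.
>
> **(a)** If admissible paths $\theta_T:[0,\tau_1]\to\Theta$ converge uniformly to $\vartheta$, then $\vartheta$ is a path in $\mathcal M$. Moreover, $\sup_\tau d_{T''}(\theta_T(\tau),\vartheta(\tau))\to0$ for some $T''=T-o(T)$.
>
> **(b)** Suppose that $\theta_0\in\operatorname{int}\Theta$, that $J$ has rank $q$ on $\mathcal M$, and that $L_T\to\bar L$ pointwise on $\mathcal M$. Then $\mathcal M\cap\operatorname{int}\Theta$ is a smooth immersed manifold of codimension $q$ with tangent spaces $\ker J$, and $\bar L$ is smooth on it. The gradient flow of $L_T$ converges to the solution of
> $$\dot\vartheta=-\nabla_{\mathcal M}\bar L(\vartheta),\qquad\vartheta(0)=\theta_0,$$
> uniformly on every interval $[0,\tau_1]$ on which this solution exists in $\operatorname{int}\Theta$.

*Proof.* Part (a) passes to the limit in Proposition 1. For (b), we project the flow onto $\ker J$, which removes its exploding term. See Appendix A.4. ∎

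**Interpretation.** Paths of bounded length have uniformly convergent subsequences after reparametrization, so (a) describes what they can reach. The rank condition in (b) holds, for example, when the initial states are trainable.

For a fixed readout and no regularizer, put $\mathrm{err}=\nabla_hL_T$. By (1), the gradient flow of $L_T$ restricted to $\mathcal M$ moves the state by

$$\dot h=-\mathcal G\,\mathcal K_\perp\,\mathcal G^*\,\mathrm{err},\qquad \mathcal K_\perp=\mathcal K-\mathcal K\mathcal U^*(\mathcal U\mathcal K\mathcal U^*)^{-1}\mathcal U\mathcal K .$$

This is the accumulated counterpart of $\mathcal P\mathcal K\mathcal P^*$. The $q$ modes that dominate each instantaneous update have become $q$ constraints.

### 5.3 Entropy Is Conserved

Suppose that each trial evolves under an autonomous map $g_\theta$. Assume that $g_\theta$ embeds a fixed compact region, containing the initial states, into its interior. Assume also that the maximal invariant set is a transitive hyperbolic attractor, with physical (SRB) measure $\mu_\theta$. Write $\mathrm{Ent}$ for Kolmogorov–Sinai entropy and $\chi$ for the sum of the positive Lyapunov exponents.

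> **Corollary 1 (Training cannot reduce chaos).** In this setting, suppose a trial equidistributes to $\mu_{\theta_0}$ at initialization, as Lebesgue-almost every initial state does. In Theorem 3(a), the empirical distribution of that trial at $\theta_T(\tau)$, over its first $T$ steps, converges to a $g_{\vartheta(\tau)}$-invariant measure $\nu$ with
> $$\mathrm{Ent}(\nu)=\mathrm{Ent}(\mu_{\theta_0}),\qquad\chi(\nu)\ge\chi(\mu_{\theta_0}).$$
> The inequality is strict unless $\nu=\mu_{\vartheta(\tau)}$.

*Proof.* We use standard facts about hyperbolic attractors (Bowen, 1975; Katok and Hasselblatt, 1995). At $\theta\in\mathcal M$, the trial is asymptotic to an orbit $g_\theta^tz$ in the attractor. For $\theta'$ near $\theta$, structural stability gives a conjugacy $H$ close to the identity.

If $d_\infty(\theta,\theta')$ is also small, the trial at $\theta'$ eventually stays close to $g_{\theta'}^tHz$. It therefore lies on the stable manifold of that orbit. So one trial has a limiting distribution exactly when the other does, and $H$ carries one distribution to the other. Their entropy is thus constant on $\mathcal M$. Theorem 3(a) transfers the limiting distribution to $\theta_T(\tau)$.

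Finally, every invariant measure on the attractor satisfies $\mathrm{Ent}\le\chi$, with equality exactly for the SRB measure. Hence $\chi(\nu)\ge\mathrm{Ent}(\nu)=\mathrm{Ent}(\mu_{\theta_0})=\chi(\mu_{\theta_0})$, with the stated case of equality. ∎

### 5.4 Example: Gradient Flow Ascends the Test Loss

Let the state be $h=e^{i\phi}\in\mathbb R^2$, with $o(h)=h$ and

$$\phi_{t+1}=2\phi_t+a\,u(\phi_t),\qquad u(\phi)=\sin\phi+\sin2\phi,\qquad|a|\le\tfrac14 .$$

Extend the map near the circle so that it ignores the radius. The targets are $(1,0)$ plus standard Gaussian noise. We train $\theta=(a,\phi_0)$ from $(0,\phi^*)$, where $\phi^*/2\pi$ is normal in base two, and allow $|\phi_0-\phi^*|\le1$. Then (A1)–(A4) hold with $q=1$, and $J$ has rank one.

Let $H_a$ be the conjugacy solving $H_a(2\phi)=2H_a(\phi)+a\,u(H_a(\phi))$ with $H_a-\mathrm{id}$ periodic. The leaf is the curve $(a,H_a(\phi^*))$. On it, $\bar L(a)=\text{const}-\int\cos H_a\,dm$, where $m$ is the uniform measure. Differentiating the conjugacy equation gives

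$$\partial_aH_a|_{a=0}=-\sum_{j\ge0}2^{-j-1}u(2^j\phi),\qquad\text{so}\qquad \bar L'(0)=-\tfrac14 .$$

A fresh initial state instead samples the invariant density $\rho_a$. Its long-run loss is $L_{test}(a)=\text{const}-\int\cos\phi\,\rho_a\,dm$. Let $\mathcal T$ be the transfer operator of the doubling map, so that $\mathcal Tu=\sin\phi$ and $\mathcal T\cos\phi=0$. The linear response formula for expanding maps (Baladi, 2014) gives

$$\partial_a\rho_a|_{a=0}=-\sum_{j\ge0}\mathcal T^j[(\mathcal Tu)']=-\cos\phi,\qquad\text{so}\qquad L_{test}'(0)=+\tfrac12 .$$

By Theorem 3, gradient flow increases $a$. To first order, the test loss rises twice as fast as the training loss falls. This happens with two parameters, exact gradients and arbitrarily long data.

The same model shows why noise is needed. With targets identically zero, the fitting term is constant. Weight decay then moves $\phi_0$ a fixed distance at bounded action, through exponentially many trajectories.

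## 6 Discussion

In chaotic networks, self-referential bias persists over the whole of training. The dominant GeNTK modes hold the network to its initial trajectories. With many trials they can prevent all motion. In the hyperbolic case, learning continues in the remaining directions, but it optimizes the statistics of deformed initial trajectories, which fresh trials need not share.

Clipping and normalizing the gradient flow do not change this, since neither changes the path. In the setting of Theorem 2, any method that moves a fixed distance must follow a path of exponentially large action. Our results do not cover momentum, resampled batches or large steps, and they leave these as possible ways to escape.

The constants are not explicit, and the required horizon may be very long for wide networks. We also do not identify the limiting flow for small batches without uniform hyperbolicity. Theorem 1 still applies there, which makes that case a natural next problem.

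## A Appendix

Throughout, $C$ denotes a constant independent of $T$ that may change from line to line.

### A.1 Covering Tools

Write $[g]_k=\max_{1\le j\le k}\sup\|D^jg\|$. We use the following published result (Gromov, 1987; Burguet, 2008).

**Algebraic lemma.** *A closed semialgebraic subset of $[-1,1]^m$ of dimension at most $l$ is the union of the images of at most $C$ maps $\varphi$ of class $C^k$, defined on $[0,1]^l$, with $[\varphi]_k\le1$. Here $C$ depends only on $m$, $l$, $k$ and the number and degrees of the defining polynomials.*

The version with closed cubes follows from the usual one at order $k+1$, by continuous extension.

**Lemma 1 (Yomdin, 1983).** *Let $k\ge2$ and let $\Psi:[0,1]^l\to\mathbb R^N$ be $C^k$, with $\|D^k\Psi\|\le R$. For $0<\delta\le R$, the set $\{\Psi(s):\|D\Psi(s)\|\le\delta\}$ is covered by $C(R/\delta)^{l/k}$ balls of radius $C\delta$.*

*Proof.* Divide the domain into $\lceil(R/\delta)^{1/k}\rceil^l$ equal cubes and rescale each to unit size. On each, $\Psi$ is within $C\delta$, in $C^1$, of its Taylor polynomial $P$ of degree $k-1$. The points in question lie in the semialgebraic set $\{\|DP\|_F\le C\delta\}$. The algebraic lemma covers this set by boundedly many images, and $P$ varies by at most $C\delta$ on each. ∎

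Put $\xi_t=(h_t,\theta)$. Choose $C_0\ge1$ so that each step $\xi_{t-1}\mapsto\xi_t$ is $e^{C_0}$-Lipschitz and $O$ is $e^{C_0T}$-Lipschitz into the sup norm. All cubes below have bounded side.

**Lemma 2.** *For every $\alpha>0$ there are $k\ge4p$ and $\gamma>0$ with the following property. Let $\beta>0$ and let $T$ be large. For every cube $Q\subset\mathbb R^p$ of side $r$ and every $z$, the set*

$$\{\theta\in Q\cap\Theta:\|O(\theta)-z\|_\infty\le\gamma\}$$

*is covered by the images of at most $Ce^{\alpha T}$ charts. A chart is a $C^k$ map $\psi:[0,1]^p\to Q$ with $\|D\psi\|\le r$ such that, for all $t\le T$, we have $[\xi_t\circ\psi]_k\le C$, and both $h_t\circ\psi$ and $o_t\circ\psi$ have oscillation at most $\beta$.*

*Proof.* We first cover a *tube* $\{\theta\in Q:|\xi_t(\theta)-\bar\xi_t|\le\eta,\ 1\le t\le T\}$, where $\bar\xi$ is any sequence. Write $C_k$ for constants depending only on $k,p,n$.

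Fix a block length $\ell$. Take $\eta$ so small that every $\ell$-step map $F$ satisfies $[\eta^{-1}F(\eta\,\cdot)]_k\le e^{C_0\ell}$. Let $\iota$ be the affine parametrization of $Q$. By induction on $j$, we cover the tube by maps $\psi=\iota\circ u$ with

$$[u]_k\le1,\qquad[\eta^{-1}\xi_{i\ell}\circ\psi]_k\le1\quad(i\le j).$$

A bounded subdivision of $Q$ gives the case $j=0$.

For the next block, put $g=\eta^{-1}(\xi_{(j+1)\ell}\circ\psi-\bar\xi_{(j+1)\ell})$. The chain rule gives $[g]_k\le C_ke^{C_0\ell}$. Subdivide into $C_ke^{C_0\ell p/k}$ cubes so that $\|D^kg\|\le1$ after rescaling. On each cube, $g$ differs from a polynomial $P$ of degree $k-1$ by at most $C_k$ in $C^k$. Points of the tube therefore lie in $\{|P|\le C_k\}$.

Apply the algebraic lemma to the graph of $P/C_k$ over this set. It gives $C_k$ reparametrizations after which $g$, and all the previously controlled maps, have $[\cdot]_k\le C_k$. A further subdivision into $C_k$ cubes restores the bound $1$.

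Each block thus multiplies the count by at most $C_ke^{C_0\ell p/k}$. Choose $k\ge4p$ with $C_0p/k\le\alpha/4$, then $\ell$ with $\ell^{-1}\log C_k\le\alpha/4$, and then $\eta$. The tube is covered by $Ce^{\alpha T/2}$ maps. The chain rule controls the times within blocks, and one more bounded subdivision makes the oscillations at most $\beta$.

It remains to cover the set in the statement by $Ce^{\alpha T/2}$ tubes. Split it into boundedly many parts of diameter at most $\gamma$, and fix a point $\bar\theta$ in each part. For $\theta$ in that part, round the coordinates of $(\xi_t(\theta)-\xi_t(\bar\theta))_{1\le t\le T}$ toward zero, in units of $\eta/\sqrt{n+p}$. The resulting integer vector determines a tube containing $\theta$.

By (A3), this vector has $\ell^1$ norm at most $\varepsilon'T$, where $\varepsilon'$ can be made arbitrarily small by the choice of $\gamma$. At most $2^b\binom{M+b}{b}$ vectors in $\mathbb Z^M$ have $\ell^1$ norm at most $b$. With $M=(n+p)T$ and $b=\lfloor\varepsilon'T\rfloor$, this is at most $e^{\alpha T/2}$ for small $\varepsilon'$. ∎

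### A.2 Proof of Theorem 1

Condition on the inputs. Fix $\varepsilon\in(0,1)$ and write $\mathcal L=TL_T$. Call a path *light* if $\int|\nabla\mathcal L|\,|d\theta|\le e^{-\varepsilon T}$. Any path consists of at most $1+Te^{\varepsilon T}\mathcal A$ light pieces. It suffices to cover each light path by $Ce^{\varepsilon T}$ sets, since this proves the theorem with $3\varepsilon$ in place of $\varepsilon$.

Choose constants in the following order:

$$C_1=2pC_0+p+1,\qquad N=\lceil4(C_1+2)/\varepsilon\rceil,\qquad j_*=\lceil2(C_0+1)/\varepsilon\rceil,$$

$$w_0=1,\qquad w_{j+1}=(N+1)(w_j+3),\qquad K=w_{j_*}+1,\qquad\alpha=\frac{\varepsilon}{(N+1)N^K}.$$

Take $k$ and $\gamma$ from Lemma 2. Finally, take $\beta\le\min(1,\eta,\gamma/6)$ small enough for (3) below. Distances between output sequences are measured in the sup norm.

**Step 1: Levels.** Let $\mathcal Z$ be a maximal subset of $O(\Theta)$ whose points are more than $\beta$ apart. The Lipschitz bound gives $|\mathcal Z|\le Ce^{pC_0T}$. Each chart produces at most one point of $\mathcal Z$, so a ball of radius $\gamma$ contains at most $Ce^{\alpha T}$ such points.

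Given a *root* $z\in\mathcal Z$, set $Z_0=\{z\}$. Let $Z_{i+1}$ consist of the points of $\mathcal Z$ within $\gamma/2$ of the affine hull of at most $N$ points of $Z_i$. These sets increase with $i$.

The outputs are bounded, and a bounded part of such a hull is covered by $C$ balls of radius $\gamma/2$. Hence $|Z_{i+1}|\le C|Z_i|^Ne^{\alpha T}$. Iterating gives

$$|Z_K|\,e^{\alpha T}\le Ce^{N^K\alpha T}=Ce^{\varepsilon T/(N+1)}. \tag{2}$$

Define the closed sets $Y_i=\{\theta\in\Theta:\operatorname{dist}(O(\theta),Z_i)\le\beta\}$, with $Y_{-1}=\emptyset$. Since $3\beta\le\gamma/2$, the set $Y_{i+1}$ contains the $\beta e^{-C_0T}$-neighborhood of $Y_i$ in $\Theta$.

By (2) and Lemma 2, $Y_K$ is covered by $Ce^{\varepsilon T}$ sets of $d_T$-diameter at most $\eta$. Every path starts in $Y_0$ for some root. It therefore suffices to show that no light path goes from $Y_0$ to the complement of $Y_K$.

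**Step 2: Selecting one scale.** Suppose that a light path does so. For $i<i'$, a *crossing* of $(i,i')$ is a subpath from a point of $Y_i$ to a point outside $Y_{i'}$. Its *size* is the minimum of its length and $1$. Every crossing has size at least $\beta e^{-C_0T}$.

Every crossing of $(i,i')$ contains one that stays in $Y_{i'+1}\setminus Y_{i-1}$. To find it, stop just after the first exit from $Y_{i'}$, and start at the last preceding visit to $Y_i$.

A crossing of $(i,i+w_{j+1})$ also crosses each pair $(i_a,i_a+w_j)$, where $i_a=i+a(w_j+3)$ and $0\le a\le N$. For each $a$, choose a subcrossing trimmed as above. Call these $N+1$ subpaths its *children*.

Begin with a crossing of $(0,w_{j_*})$. Whenever a child has size less than $e^{-\varepsilon T/2}$ times that of its parent, pass to that child. For large $T$ this cannot happen $j_*$ times, because $e^{-j_*\varepsilon T/2}<\beta e^{-C_0T}$. We therefore reach a crossing, of some size $\rho$, whose children all have length at least $\rho e^{-\varepsilon T/2}$.

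Since the path is light, child $a$ contains a point $\theta^a$ such that

$$|\nabla\mathcal L(\theta^a)|\le e^{-\varepsilon T/2}/\rho,\qquad|\mathcal L(\theta^a)-\mathcal L(\theta^0)|\le e^{-\varepsilon T}.$$

These points lie in one cube $Q$ of side at most $C\rho$. We can take $Q$ from a fixed family of at most $Ce^{p(C_0+1)T}$ cubes: one containing $\Theta$, together with those that meet $\Theta$, have side $2^{1-j}$ and have corners in $2^{-j}\mathbb Z^p$, for $1\ge2^{-j}\ge e^{-(C_0+1)T}$.

**Step 3: Independent outputs.** Let $l_a$ be the least index with $\theta^a\in Y_{l_a}$. The trimming gives $l_{a-1}+2\le l_a\le K$. Choose $z_a\in Z_{l_a}$ within $\beta$ of $O(\theta^a)$. Then $z_a\notin Z_{l_{a-1}+1}$, so $z_a$ is more than $\gamma/2$ from the affine hull of $z_0,\dots,z_{a-1}$.

Apply Gaussian elimination to the rows $z_a-z_0$, always pivoting on the largest entry of the current row. Each pivot exceeds $\gamma/2$ in absolute value. We obtain $N$ *pivot coordinates* on which these rows have determinant at least $(\gamma/2)^N$ in absolute value.

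Choose a chart $\psi_a$ for $(Q,z_a)$ whose image contains $\theta^a$. For $s=(s_0,\dots,s_N)$, let $M(s)$ have rows $O(\psi_a(s_a))-O(\psi_0(s_0))$, restricted to the pivot coordinates. Each entry is within $4\beta$ of the corresponding entry of $z_a-z_0$. If $\beta$ was chosen small enough, independently of $T$, then

$$|\det M(s)|\ge\tfrac12(\gamma/2)^N\qquad\text{for all }s. \tag{3}$$

A *configuration* is a choice of cube, root, points $z_a\in Z_K$ and charts $\psi_a$ satisfying (3). Fix the chart families and the pivoting rule in advance, so that configurations do not depend on the targets. By (2), there are at most $Ce^{C_1T}$ of them.

We have shown that some configuration is *bad*. By this we mean that, with $\delta=Ce^{-\varepsilon T/2}$, some $s$ satisfies

$$|D(\mathcal L\circ\psi_a)(s_a)|\le\delta,\qquad|\mathcal L(\psi_a(s_a))-\mathcal L(\psi_0(s_0))|\le\delta\qquad(0\le a\le N). \tag{4}$$

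**Step 4: Bad configurations do not occur.** By the fourth-moment bound, almost surely all target entries up to time $T$ are at most $T$ in absolute value, for all large $T$. Fix a configuration. Condition on the non-pivot target entries, assumed to obey this bound, and let $\zeta\in\mathbb R^N$ collect the pivot entries.

The terms of $\mathcal L$ that are quadratic in the targets do not depend on $\theta$. The vector of loss differences in (4) therefore equals $b(s)-M(s)\zeta$, where $b$ has $C^k$ norm at most $CT^2$. By (3), $M^{-1}$ has bounded $C^k$ norm.

Put $\Psi=M^{-1}b$, so that $\Psi-\zeta=M^{-1}(b-M\zeta)$. At a point satisfying (4), this identity and its derivative give

$$|\Psi(s)-\zeta|\le C\delta,\qquad\|D\Psi(s)\|\le C\delta .$$

Apply Lemma 1 with $l=p(N+1)$, noting that $l/k\le N/2$. It confines $\zeta$ to $C(T^2/\delta)^{N/2}$ balls of radius $C\delta$. Since $\zeta$ has bounded density, this has probability at most

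$$CT^N\delta^{N/2}\le CT^Ne^{-(C_1+2)T}.$$

A union bound over configurations and the Borel–Cantelli lemma complete the proof. ∎

### A.3 Proof of Theorem 2

Here $p=n_h^2$, and (A1) holds because only $W$ is trained. For a single trial and any inputs, $W\mapsto h_t$ is $e^{C_2T}$-Lipschitz on $\Theta$ for $t\le T$, with some constant $C_2$.

We use two elementary facts. First, a nonzero real analytic function vanishes only on a null set. Second, let random variables $X_\omega$ depend continuously on $\omega$ in a compact set, and suppose each is almost surely nonzero. Then $\sup_\omega\Pr(|X_\omega|\le\epsilon)\to0$ as $\epsilon\to0$. This follows from the reverse Fatou lemma along a convergent sequence of $\omega$'s.

**Lemma 3.** *If $\Theta$ is a compact set of invertible matrices, then (A3) holds almost surely.*

*Proof.* It suffices to treat one trial. Fix $\eta>0$. Let $\varpi(\gamma)$ be the supremum of

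$$\Pr\big(\|W_{out}[\tanh(W'h'+W_{in}x)-\tanh(Wh+W_{in}x)]\|_\infty\le3\gamma\big)$$

over $W,W'\in\Theta$ with $|W-W'|\le3\gamma$ and $h,h'\in[-1,1]^{n_h}$ with $|h-h'|\ge\eta$.

When $W=W'$, some coordinate $j$ of $W(h'-h)$ is nonzero. Column $j$ of $W_{out}$ is also nonzero, so the output difference depends nontrivially on $(W_{in}x)_j$. It is therefore almost surely nonzero. By compactness, $\varpi(\gamma)\to0$ as $\gamma\to0$.

Fix a pair with $|W-W'|\le3\gamma$. Consider the event that its states are $\eta$-separated at more than $\eta T$ times before $T$, while its outputs remain $3\gamma$-close. Conditioning at each successive separated time bounds the probability by $\varpi(\gamma)^{\eta T}$.

Choose $\gamma\le\eta$ with $\varpi(\gamma)^\eta<e^{-2pC_2-1}$. Take a union bound over the $Ce^{2pC_2T}$ pairs in a net of mesh $\gamma e^{-C_2T}/(1+\|W_{out}\|)$. Almost surely, the event fails for all these pairs once $T$ is large.

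Now approximate any pair satisfying the premise of (A3) by net points. Its states are $3\eta$-close at all but $\eta T+1$ times, so their average distance is at most $C\eta$. ∎

**Lemma 4.** *There are $r,s,c_1>0$ such that, for one trial and all distinct $W,W'$ within $r$ of $W_0$,*

$$\Pr(d_T(W,W')\le r)\le C|W-W'|^{-s}e^{-c_1T}.$$

*Proof.* **(1) Every tangent vector grows.** Start the network $W_0$ from any $h_0\in[-1,1]^{n_h}$. Let $z_t$ be its preactivation and put $D_t=\operatorname{diag}(\operatorname{sech}^2z_t)$. A unit perturbation $(v_0,E)$ of $(h_0,W_0)$ evolves by $w_t=W_0v_{t-1}+Eh_{t-1}$ and $v_t=D_tw_t$. Thus

$$w_{t+1}=W_0D_tw_t+E\tanh z_t .$$

Given the past, $w_t$ is fixed and $z_t$ has a density. The first term on the right is even in $z_t$ and the second is odd, so they cannot cancel identically. This has three successive consequences.

- We have $w_2\ne0$ almost surely, since either $E\ne0$ or $w_1=W_0v_0\ne0$.
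- All coordinates of $w_3$ are almost surely nonzero, since $W_0$ has no zero entry.
- For every unit vector $u$ and real $\kappa$, we have $\langle u,w_4\rangle\ne\kappa$ almost surely, since $W_0^\top u\ne0$.

The vector $w_4$ is bounded. By compactness, $\Pr(|\langle u,w_4\rangle-\kappa|\le\epsilon)\to0$ as $\epsilon\to0$, uniformly in $h_0,v_0,E,u,\kappa$.

Write $w_{\ell+1}=\Psi w_4+b$, where $\Psi=W_0D_\ell\cdots W_0D_4$. Both $\Psi$ and $b$ are functions of $z_4,\dots,z_\ell$ and $E$. Projecting on the top singular vectors of $\Psi$ gives

$$|w_{\ell+1}|\ge\|\Psi\|\,|\langle u,w_4\rangle-\kappa|,$$

where $u$ and $\kappa$ are functions of the same variables.

Let $\Pr'$ be the law obtained by deleting the term $W_0h_3$ from $z_4$. This is a bounded shift of a nondegenerate Gaussian, so Cauchy–Schwarz gives $\Pr(\cdot)\le C\Pr'(\cdot)^{1/2}$. Under $\Pr'$, the sequence $z_4,z_5,\dots$ is independent of $w_4$ and is a copy of the network started at zero. The matrix $\Psi$ is conjugate, by $W_0$, to the Jacobian of this copy.

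Chaos therefore gives $\|\Psi\|\ge e^{3\lambda\ell/4}$ with $\Pr'$-probability tending to one. Also $|v_\ell|\ge(|w_{\ell+1}|-\sqrt{n_h})/\|W_0\|$. Combining these estimates,

$$\Pr(|v_\ell|\ge2e^{\lambda\ell/2})\to1\qquad\text{uniformly in }h_0,v_0,E. \tag{5}$$

**(2) A negative moment contracts.** Let $\Delta_t=(h_t(W')-h_t(W),\,W'-W)$, allowing different initial states, and put $X=\log(|\Delta_\ell|/|\Delta_0|)$. For fixed $\ell$, the $\ell$-step map has second derivatives bounded uniformly in the inputs. Given $\delta>0$, (5) therefore lets us choose $\ell$ and then $r\le1$ so that $\Pr(X<\lambda\ell/2)\le\delta$ whenever $|\Delta_0|\le3r$.

The matrices near $W_0$ are uniformly invertible, and $\operatorname{sech}^2z\ge e^{-2|z|}$. Hence $|\Delta_{t-1}|\le e^{C(1+|x_t|)}|\Delta_t|$. Jensen's inequality gives $\mathbb Ee^{-2X/\ell}\le C'$, with $C'$ independent of $\ell$. For small $\delta$,

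$$\mathbb Ee^{-X/\ell}\le e^{-\lambda/2}+\sqrt{C'\delta}=:\varrho<1 .$$

Set $s=1/\ell$, and return to the common initial state $0$. By the Markov property,

$$\mathbb E\big[|\Delta_{j\ell}|^{-s}\,\mathbf 1\{|\Delta_{i\ell}|\le3r\text{ for all }i<j\}\big]\le\varrho^j|W-W'|^{-s}.$$

If $d_T\le r$, then $|\Delta_t|\le3r$ for all $t\le T$. Taking $j=\lfloor T/\ell\rfloor$ proves the lemma. ∎

*Proof of Theorem 2.* Let $c_2=\min(c_1/2s,\,C_2)$, and take a net of $\Theta$ with mesh $re^{-C_2T}/4$. Consider a pair of net points at distance at least $e^{-c_2T}$. By Lemma 4 and independence, all $n_x$ trials stay $r$-close with probability at most $(Ce^{-c_1T/2})^{n_x}$.

There are at most $Ce^{2pC_2T}$ pairs. If $n_x>4pC_2/c_1$, then almost surely no such pair stays close once $T$ is large. Approximating by net points gives, for the whole batch,

$$d_T(W,W')\le r/2\quad\Longrightarrow\quad|W-W'|\le2e^{-c_2T}.$$

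By Lemma 3 we may apply Theorem 1, with $\eta=r/2$ and $\varepsilon=c_2/4$. It covers $\Gamma$ by $(1+\mathcal A)e^{c_2T/4}$ sets of Euclidean diameter at most $2e^{-c_2T}$. The diameter of a connected set is at most the sum of the diameters in a finite cover. This proves the bound with $c=c_2/2$.

For the last assertion, apply the bound to finite initial segments of training, stopped on reaching $\partial\Theta$. ∎

### A.4 Proofs of Proposition 1 and Theorem 3

**Lemma 5.** *Under (A4) there are $\beta,C>0$ with the following property. Suppose $w_t=(A_t+E_t)w_{t-1}+e_t$ for $1\le t\le m$, with $\|E_t\|\le\beta$. Put $e_0=(I-\Pi_0)w_0$. Then*

$$|w_t|\le C\Big(e^{-\lambda(m-t)/2}|w_m|+\max_{s\le m}e^{-\lambda|t-s|/2}|e_s|\Big).$$

*Proof.* Solve the stable part forward and the unstable part backward. With $E_0=0$, this gives

$$w_{t'}=\Phi(t',m)\Pi_mw_m+\sum_{s=0}^m\mathcal G(t',s)(e_s+E_sw_{s-1}).$$

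Fix $t$ and use the norm $\max_se^{-\lambda|t-s|/2}|w_s|$. The operator $\mathcal G$ is bounded in this norm, uniformly in $t$ and $m$. For small $\beta$, the term containing $E$ can be absorbed on the left. ∎

Apply Lemma 5 to the difference of two trajectories. We obtain $\eta_0>0$ and $C_3\ge1$ such that, whenever $|\theta-\theta'|\le\eta_0$ and $d_m(\theta,\theta')\le\eta_0$,

$$|h_t(\theta)-h_t(\theta')|\le C_3\big(|\theta-\theta'|+\eta_0e^{-\lambda(m-t)/2}\big),\qquad t\le m. \tag{6}$$

**Proof of Proposition 1.** Put $r_0=\eta_0/4C_3$ and choose $\ell$ with $C_3e^{-\lambda\ell/2}\le\frac14$. On a subpath of diameter at most $r_0$, (6) gives

$$d_m\le\eta_0\quad\Longrightarrow\quad d_{m-\ell}\le\eta_0/2 .$$

By Theorem 1, the path is covered by $\mathcal N=e^{o(T)}$ closed sets of $d_T$-diameter at most $\eta_0$. By connectedness, any two points of the subpath are joined by a chain within it of at most $\mathcal N$ links, each of $d_T$-length at most $\eta_0$.

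Reduce the horizon by $\ell$ and merge the links in pairs. The merged links again have length at most $\eta_0$. Repeating this leaves a single link at horizon $T'=T-\ell\lceil\log_2\mathcal N\rceil$. Now apply (6) with $m=T'$. ∎

**Proof of Theorem 3(a).** Take $r\le r_0$ small. Divide $[0,\tau_1]$ into finitely many intervals on which $\vartheta$, and every $\theta_T$ with $T$ large, have diameter at most $r$. Let $T\to\infty$ in Proposition 1 with $t$ fixed. On each interval this gives

$$d_\infty(\vartheta(\tau),\vartheta(\tau'))\le C|\vartheta(\tau)-\vartheta(\tau')| .$$

Hence $\vartheta$ is a path in $\mathcal M$.

Put $T_i=T'-(i+1)\lceil\sqrt T\rceil$. Suppose $d_{T_i}(\theta_T,\vartheta)\to0$ at the left endpoint of interval $i$. This holds for $i=0$, since both paths start at $\theta_0$. Throughout interval $i$, the triangle inequality gives $d_{T_i}(\theta_T,\vartheta)\le2Cr+o(1)\le\eta_0$. Then (6) shows that $d_{T_{i+1}}(\theta_T,\vartheta)\to0$ uniformly on that interval. Induction on $i$ completes the proof. ∎

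**Proof of Theorem 3(b).** **(1) The leaf is smooth.** Fix $\theta_*\in\mathcal M\cap\operatorname{int}\Theta$ and use its projection $\Pi_0$. Consider the following equations for a bounded sequence $\hat h$:

$$(I-\Pi_0)(\hat h_0-h_0(\theta))=0,\qquad\hat h_t=f(\hat h_{t-1},x_t,\theta)\quad(t\ge1).$$

Their linearization in $\hat h$ at $(h(\theta_*),\theta_*)$ has the bounded inverse $\mathcal G$. The implicit function theorem gives a locally unique smooth solution $\theta\mapsto\hat h(\theta)\in\ell^\infty$, with derivative $\mathcal GB$ at $\theta_*$.

The map $\sigma(\theta)=h_0(\theta)-\hat h_0(\theta)$ takes values in the range of $\Pi_0$, and $D\sigma(\theta_*)=J(\theta_*)$. Near $\theta_*$, in the distance that defines it, the leaf is exactly $\{\sigma=0\}$. It is therefore a manifold of codimension $q$ with tangent space $\ker J$.

On this set $h=\hat h$. Every derivative of $L_T|_{\mathcal M}$ is thus locally bounded, uniformly in $T$. It follows that $\bar L$ is smooth and that the derivatives of $L_T|_{\mathcal M}$ converge to those of $\bar L$.

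**(2) Compactness.** Stop each gradient flow $\theta_T$ when it reaches $\partial\Theta$. Since $\int|\dot\theta_T|^2\le L_T(\theta_0)\le C$, every subsequence has a further subsequence that converges uniformly, and weakly in $H^1$, to some $\tilde\vartheta$. By (a), $\tilde\vartheta$ is a path in $\mathcal M$. Work on a compact initial interval on which it stays in $\operatorname{int}\Theta$. For large $T$, the flows are not stopped on this interval.

**(3) The projected gradients converge.** Fix a training time, and let $\pi_\theta$ be the orthogonal projection onto $\ker J(\theta)$. Suppose unit vectors $v_T\in\ker J(\theta_T)$ converge to $v$ along a subsequence. By (1), $|D_\theta h_t(\theta_T)v_T|\le C$ for all $t$. The same bound passes to $D_\theta h_t(\tilde\vartheta)v$, so $v\in\ker J(\tilde\vartheta)$. Since

$$\dim\ker J(\theta_T)\ge p-q=\dim\ker J(\tilde\vartheta),$$

we conclude that $\pi_{\theta_T}\to\pi_{\tilde\vartheta}$.

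The difference of these two bounded tangent sequences solves the linearized equation at $\tilde\vartheta$. By (a), its forcing is uniformly $o(1)$ up to time $T''$. By Lemma 5, the difference tends to zero uniformly up to time $T''-\sqrt T$. The remaining $o(T)$ times contribute $o(1)$ to the directional derivatives of the loss, by Cauchy–Schwarz and the bound on $T^{-1}\sum_t|y_t|^2$. Therefore

$$\nabla L_T(\theta_T)\cdot v_T-\nabla L_T(\tilde\vartheta)\cdot v\to0 .$$

Together with the first step, this gives $\pi_{\theta_T}\nabla L_T(\theta_T)\to\nabla_{\mathcal M}\bar L(\tilde\vartheta)$. By (1), the left side is bounded uniformly in $T$ and in the training time.

**(4) Identifying the limit.** Pass to the weak limit in

$$\pi_{\theta_T}\dot\theta_T=-\pi_{\theta_T}\nabla L_T(\theta_T).$$

The velocity of $\tilde\vartheta$ is tangent to $\mathcal M$ almost everywhere, so $\dot{\tilde\vartheta}=-\nabla_{\mathcal M}\bar L(\tilde\vartheta)$. By uniqueness, $\tilde\vartheta=\vartheta$ on the interval considered. Since $\vartheta$ stays in $\operatorname{int}\Theta$, continuity extends this equality to all of $[0,\tau_1]$. Every subsequential limit is thus $\vartheta$, and the whole sequence converges. ∎
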